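\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\title{The exact radius for recovering a perturbation of a matrix polynomial from its first companion form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\C}{\mathbb C}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\ee}{\mathrm e}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\maketitle

\begin{abstract}
A sufficiently small perturbation of the first companion form of a matrix polynomial is strictly equivalent to the companion form of a perturbed polynomial. For complex $m\times n$ polynomials of grade $d\ge2$, we give an algorithm that finds this equivalence, with quadratic convergence, whenever the Frobenius norm of the perturbation is less than $\sqrt2\sin(\pi/(2d))$. For every $m$, $n$, and $d$, this is the largest radius that is valid for all polynomials, since on the boundary the equivalence may not exist. Inside the ball we bound the number of steps, the recovered perturbation, and the transformation matrices, with constants independent of the sizes. We also prove convergence under a condition on spectral norms, which is exact in the same sense when $n\ge2$.
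\end{abstract}

\section{Introduction}

Eigenvalues and minimal indices of a \emph{matrix polynomial} of \emph{grade} $d$,
\begin{equation}\label{matpol}
P(\lambda)=\lambda^dA_d+\dots+\lambda A_1+A_0,\qquad A_i\in\C^{m\times n},
\end{equation}
are commonly computed from a linearization, see e.g.\ \cite{DLPV18,VaDe83}. Here $A_d$ may be zero, and we assume throughout that $d\ge2$. The standard choice is the \emph{first companion form}
\begin{equation}\label{companion}
\cC^1_{P}=\lambda\begin{bmatrix}A_d&&&\\&I_n&&\\&&\ddots&\\&&&I_n\end{bmatrix}
+\begin{bmatrix}A_{d-1}&A_{d-2}&\dots&A_0\\-I_n&0&&\\&\ddots&\ddots&\\&&-I_n&0\end{bmatrix}.
\end{equation}
A perturbation $\cE$ of this pencil usually affects its zero and identity blocks too. To interpret $\cE$ in terms of the polynomial, one looks for a polynomial $E(\lambda)$ of grade $d$ and nonsingular matrices $U$ and $V$ such that
\begin{equation}\label{goal}
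U(\cC^1_P+\cE)V=\cC^1_{P+E}.
\end{equation}

Van Dooren and Dewilde \cite{VaDe83} studied this problem to first order. Dopico, Lawrence, P\'erez, and Van Dooren \cite{DLPV18} treated finite perturbations, with Frobenius norm up to a radius of order $d^{-3/2}$. Dmytryshyn \cite{Dmyt20} proposed an iteration that computes $E(\lambda)$, $U$, and $V$; see also \cite{Dmyt23} for monic polynomials. His convergence theorem assumes $\alpha\|\cE\|<1$, where $\alpha$ is a supremum, over all the iterates, of expressions involving condition numbers. This number depends on $P(\lambda)$, on $\cE$, and on the sizes, and its finiteness is part of the hypothesis.

In this paper we modify the step of that iteration and prove the same quadratic convergence estimate with $\alpha$ replaced by $1/\rho_d$, where
\begin{equation}\label{rho}
\rho_d:=\sqrt2\,\sin\frac{\pi}{2d}.
\end{equation}
Thus the single condition $\|\cE\|<\rho_d$ guarantees convergence for every $P(\lambda)$ (Theorem~\ref{thmain}). No algorithm can have a larger radius that is valid for all polynomials: for all $m,n,d$ there are $P(\lambda)$ and $\cE$ with $\|\cE\|=\rho_d$ for which \eqref{goal} has no solution (Example~\ref{exF}). For $\|\cE\|<\rho_d$ we also bound $E(\lambda)$, $U$, and $V$ explicitly (Theorems~\ref{thE} and~\ref{thUV}). Finally, we give a sufficient condition in terms of spectral norms and show that it is exact for $n\ge2$ (Theorem~\ref{thspec} and Example~\ref{exS}). All statements refer to exact arithmetic.

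The main step is to find the distance from the last $d-1$ block rows of \eqref{companion} to the pencils with a different Kronecker structure. Bounds for distances of this kind are given in \cite{Bole90,EdEK97}, and, in terms of Sylvester matrices, in \cite{DLPV18,VaDo18}. For $n=1$ a change of structure forces a loss of rank at some point, and the distance can be deduced from the numerical radius $\cos(\pi/d)$ of the nilpotent Jordan block of order $d-1$, see \cite{HaHa92}. For $n\ge2$ the minimal indices can also become unequal without any loss of rank. We show that in the Frobenius norm this does not lower the distance, although in the spectral norm it does so when $d\ge3$.

\section{Perturbed companion forms and their Sylvester matrices}\label{secprel}

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. For matrix polynomials, pencils included, $\|P\|^2:=\sum_i\|A_i\|^2$. Put $k:=d-1$ and $\rho:=\rho_d$. By the concavity of the sine on $[0,\pi/4]$,
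\begin{equation}\label{rhobounds}
\frac2d\le\rho\le\min\Big\{1,\frac{\pi}{\sqrt2\,d}\Big\}.
\end{equation}
The existence result closest to ours is due to \cite{DLPV18}. We state it in the form used in \cite[Theorem~2.1]{Dmyt20}. Our proofs do not rely on it.

\begin{theorem}\label{thknown}
If $P(\lambda)$ has degree $d$ and $\|\cE\|<\pi/(12d^{3/2})$, then \eqref{goal} has a solution with $\|E\|\le4d(1+\|P\|)\|\cE\|$.
\end{theorem}

Let $e_1,\dots,e_d\in\C^{dn\times n}$ be the block columns of $I_{dn}$, and let
\[
L_0:=\begin{bmatrix}I_{kn}&0\end{bmatrix},\qquad L_1:=\begin{bmatrix}0&I_{kn}\end{bmatrix}
\]
be of size $kn\times dn$, so that $e_1e_1^T+L_1^TL_1=I$. The last $k$ block rows of $\cC^1_P$ form the pencil $L:=\lambda L_1-L_0$. Its polynomial right null vectors are exactly the products $\Lambda(\lambda)y(\lambda)$, where $y(\lambda)$ is a polynomial vector and
\[
\Lambda(\lambda):=\lambda^ke_1+\lambda^{k-1}e_2+\dots+e_d.
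\]
The first block row of $\cC^1_P$, multiplied by $\Lambda$, equals $P$. We partition a perturbed companion form as
\begin{equation}\label{partition}
\cC^1_P+\cE=\begin{bmatrix}M\\K\end{bmatrix},\quad M=\lambda M_1+M_0,\quad
K=\lambda K_1-K_0=L+\Delta,\quad\Delta=\lambda\Delta_1-\Delta_0.
\end{equation}
As in \cite{Dmyt20}, the \emph{unstructured part} $\cE^u$ is what remains of $\cE$ when the blocks in the positions of $A_0,\dots,A_d$ are set to zero. Thus
\[
\|\cE^u\|^2=\|M_1L_1^T\|^2+\|\Delta\|^2,\qquad\|\Delta\|\le\|\cE^u\|\le\|\cE\|.
\]

With a $kn\times dn$ pencil $N=\lambda N_1-N_0$ we associate the matrix
\[
T_N:=\begin{bmatrix}-N_1&&\\N_0&\ddots&\\&\ddots&-N_1\\&&N_0\end{bmatrix},
\]
whose block rows are numbered $0,\dots,k$ and whose block columns are numbered $1,\dots,k$. It is square, of order $kdn$. Up to sign and ordering, it is one of the Sylvester (convolution) matrices used in \cite{DLPV18,VaDo18}. We also need its operator form
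\[
\cT_N(X):=L_1XN_0-L_0XN_1,\qquad X\in\C^{dn\times kn}.
\]
Let $\row(X)$ be obtained by cutting $X$ into block rows of height $n$ and placing them side by side. If $X$ has block rows $u_0,\dots,u_k$, then $\cT_N(X)$ has block rows $u_sN_0-u_{s-1}N_1$, $s=1,\dots,k$. Hence
\begin{equation}\label{rowform}
\row(\cT_N(X))=\row(X)\,T_N.
\end{equation}

We use the discrete Wirtinger inequality of Fan, Taussky, and Todd \cite{FaTT55}: for real numbers $x_0,\dots,x_\ell$ with $x_0=x_\ell=0$,
\begin{equation}\label{wirt}
4\sin^2\frac{\pi}{2\ell}\ \sum_{t=1}^{\ell-1}x_t^2\le\sum_{t=1}^{\ell}(x_t-x_{t-1})^2,
\end{equation}
with equality for $x_t=\sin(\pi t/\ell)$. The next lemma shows that $T_L$ is inverted by taking partial sums. The smallest singular value of $T_L$ was already studied in \cite{DLPV18}. We denote by $u(t)$ the $t$-th block of width $n$ of a row $u$.

\begin{lemma}\label{lemTL}
The matrix $T_L$ is nonsingular, and the solution of $[u_0\ \dots\ u_k]\,T_L=[r_1\ \dots\ r_k]$ is given, for $0\le s\le k$ and $1\le t\le k$, by
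\begin{equation}\label{inverse}
u_s(t)=\sum_{j=1}^{t}r_{s-t+j}(j)\quad\text{if }t\le s,\qquad
u_s(t)=-\sum_{j=t+1}^{d}r_{s-t+j}(j)\quad\text{if }t>s.
\end{equation}
Moreover, $\|T_L^{-1}\|_2\le\sqrt2/\rho$.
\end{lemma}

\begin{proof}
With $u_s(0)=u_s(d)=0$, the equations read $u_s(t)-u_{s-1}(t-1)=r_s(t)$ for $1\le s\le k$ and $1\le t\le d$. Both sums in \eqref{inverse} telescope, so any solution has this form. Since $T_L$ is square, it is nonsingular.

For each fixed value of $s-t$, formula \eqref{inverse} takes the partial sums of at most $k$ blocks, and different values of $s-t$ involve different blocks. So $\|T_L^{-1}\|_2$ is at most the norm of the map $(\delta_t)\mapsto(a_t)$ on $\mathbb R^k$, where $a_t=\delta_1+\dots+\delta_t$. Apply \eqref{wirt} with $\ell=2k+1$, $a_0=0$, and $x_t=a_{\min\{t,\ell-t\}}$. This bounds the norm by $1/(2\sin\frac{\pi}{4d-2})\le1/\sin\frac{\pi}{2d}=\sqrt2/\rho$.
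\end{proof}

\section{Reduction on the largest ball}

We keep the outline of \cite[Algorithm~3.1]{Dmyt20}: each iteration applies a strict equivalence that shrinks the unstructured part, and the transformations are accumulated. The step is different. It is computed from $K$ alone, and it applies the inverse of the unknown right factor, which makes the equation to be solved linear.

For the pencil \eqref{partition} and $X\in\C^{dn\times kn}$, define
\begin{equation}\label{RSG}
R(X):=L_1X,\qquad S(X):=e_1e_1^T+XK_1,\qquad G(X):=\cT_K(X)-L_0e_1e_1^T.
\end{equation}
Then $RK_1=L_1S$ and $RK_0=L_0S+G$, that is,
\begin{equation}\label{basic}
R(X)K=LS(X)-G(X).
\end{equation}
We also have the factorization
\begin{equation}\label{factor}
S(X)=\begin{bmatrix}e_1&X\end{bmatrix}J,\qquad
\begin{bmatrix}e_1&X\end{bmatrix}=\begin{bmatrix}I_n&e_1^TX\\0&R(X)\end{bmatrix},\qquad
J:=\begin{bmatrix}e_1^T\\K_1\end{bmatrix}=I+L_1^T\Delta_1.
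\end{equation}
Hence, if $S=S(X)$ is nonsingular, then so are $R=R(X)$ and
\[
W(X):=\begin{bmatrix}I_m&-M_1S^{-1}L_1^TR\\0&R\end{bmatrix}.
\]
By \eqref{basic}, the last $k$ block rows of $W(\cC^1_P+\cE)S^{-1}$ are $L-GS^{-1}$. The coefficient of $\lambda$ in its first block row is $M_1S^{-1}(I-L_1^TL_1)=M_1S^{-1}e_1e_1^T$. Therefore the only unstructured perturbation left is the constant matrix $-GS^{-1}$. We make it small by Richardson's iteration for $G(X)=0$, preconditioned by $\cT_L$.

\begin{algorithm}\label{alg}
Let $\cE_1$ be a perturbation of $\cC^1_P$.
\begin{itemize}
\item[] Input: the pencil $\cC^1_P+\cE_1$ and a tolerance ${\rm tol}\ge0$.
\item[] Initialization: $i:=1$, $U_1:=I$, $V_1:=I$.
\item[] Computation: while $\|\cE_i^u\|>{\rm tol}$,
\begin{itemize}
\item partition $\cC^1_P+\cE_i$ as in \eqref{partition}, and set $X:=L_1^T$;
\item using \eqref{inverse}, repeat the \emph{sweep} $X:=X-\cT_L^{-1}(G(X))$ until $S(X)$ is nonsingular and
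\begin{equation}\label{test}
\|G(X)S(X)^{-1}\|\le\min\big\{\|\Delta\|^2/\rho,\ \rho/40\big\};
\end{equation}
\item set $\cC^1_P+\cE_{i+1}:=W(X)(\cC^1_P+\cE_i)S(X)^{-1}$;
\item set $U_{i+1}:=W(X)U_i$, $V_{i+1}:=V_iS(X)^{-1}$, and $i:=i+1$.
\end{itemize}
\item[] Output: $U_i$, $V_i$, and $\cC^1_P+\cE_i=U_i(\cC^1_P+\cE_1)V_i$, with $\|\cE_i^u\|\le{\rm tol}$.
\end{itemize}
\end{algorithm}

A sweep, together with the test \eqref{test}, costs $O(d^3n^3)$ operations, and the updates cost $O(d^3n^3+md^2n^2)$. The matrices $T_N$ are never formed. In the analysis we take ${\rm tol}=0$; if the algorithm stops, all the sequences are continued as constants.

Section~\ref{secconv} proves convergence. Sections~\ref{secE} and~\ref{secUV} estimate the recovered perturbation and the transformation matrices. Section~\ref{secspec} deals with the spectral norm.

\subsection{Decay of the unstructured part}\label{secconv}

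We need three lemmas. The first one determines the radius. The idea is to replace a left null vector of $T_K$ by an approximate left null vector of $T_L$ whose $k+1$ parts have equal norms, and then to estimate its middle part.

\begin{lemma}\label{lemdist}
If $T_{L+\Delta}$ is singular, then $\|\Delta\|\ge\rho$.
\end{lemma}

\begin{proof}
Let $K=L+\Delta$. There are rows $u_0,\dots,u_k\in\C^{1\times kn}$, not all zero, with
\begin{equation}\label{chain}
u_sK_0=u_{s-1}K_1,\qquad s=1,\dots,k.
\end{equation}
Let the rows of $Z\in\C^{\mu\times kn}$ be an orthonormal basis of their span, and put $p:=\min\{\mu,k\}$. Since $1\le\mu\le k+1$, we have
\begin{equation}\label{count}
kp>(k-1)\mu.
\end{equation}

\emph{Step 1: the rows $[u_s\ \ {-u_{s-1}}]$, $s=1,\dots,k$, span a space of dimension at least $p$.}
This is clear if $\mu=k+1$. Let $\mu\le k$. The polynomials $\sum_{s=0}^kc_s\lambda^s$ with $\sum_sc_su_s=0$ form a space $\mathcal N$ of dimension $k+1-\mu\ge1$. The linear relations among our $k$ rows correspond to the polynomials $c(\lambda)$ such that both $c(\lambda)$ and $\lambda c(\lambda)$ lie in $\mathcal N$. An element of $\mathcal N$ of the largest degree does not have this property. So the space of relations has dimension at most $k-\mu$, and the rank is at least $\mu=p$.

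\emph{Step 2: passing to matrices with orthonormal rows.}
By Step 1 and \eqref{chain}, there is $H\in\C^{p\times2\mu}$ with orthonormal rows such that $H\left[\begin{smallmatrix}ZK_0\\ZK_1\end{smallmatrix}\right]=0$. Therefore
\[
\left\|H\begin{bmatrix}ZL_0\\ZL_1\end{bmatrix}\right\|=\left\|H\begin{bmatrix}Z\Delta_0\\Z\Delta_1\end{bmatrix}\right\|\le\|\Delta\|.
\]
Let $\sigma_1\ge\dots\ge\sigma_\mu$ be the singular values of $C:=ZL_0L_1^TZ^*$. The matrix
\[
\begin{bmatrix}ZL_0\\ZL_1\end{bmatrix}\begin{bmatrix}ZL_0\\ZL_1\end{bmatrix}^*=\begin{bmatrix}I&C\\C^*&I\end{bmatrix}
\]
has the eigenvalues $1\pm\sigma_j$. By Ky Fan's minimum principle \cite{HoJo13}, the trace of any of its $p\times p$ compressions is at least the sum of its $p$ smallest eigenvalues. Hence $\sum_{j=1}^p(1-\sigma_j)\le\|\Delta\|^2$. The singular value decomposition gives $\Omega_0,\Omega_1\in\C^{p\times\mu}$ with orthonormal rows and $\Omega_0C\Omega_1^*=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$. Define
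\[
D:=\Omega_0ZL_0-\Omega_1ZL_1,\qquad\delta_j:=\|De_j\|,\quad j=1,\dots,d.
\]
Then
\begin{equation}\label{Dbound}
\sum_{j=1}^d\delta_j^2=\|D\|^2=2\sum_{j=1}^p(1-\sigma_j)\le2\|\Delta\|^2.
\end{equation}

\emph{Step 3: a chain of unit vectors.}
By \eqref{count}, the homogeneous system $\phi_s\Omega_0=\phi_{s+1}\Omega_1$, $s=1,\dots,k-1$, has a nonzero solution $\phi_1,\dots,\phi_k\in\C^{1\times p}$. Right multiplication by $\Omega_0$ or $\Omega_1$ preserves norms. So all the $\phi_s$ have the same norm, which we scale to $1$. The formulas
\[
w_s:=\phi_s\Omega_0Z,\qquad w_{s-1}:=\phi_s\Omega_1Z,\qquad s=1,\dots,k,
\]
agree where they overlap, and they define unit rows $w_0,\dots,w_k$. The rows $r_s:=w_sL_0-w_{s-1}L_1=\phi_sD$ satisfy $\|r_s(j)\|\le\delta_j$ for all $s$ and $j$. Put
\[
a_t:=\delta_1+\dots+\delta_t,\qquad b_t:=\delta_d+\dots+\delta_{d-t+1},\qquad a_0=b_0=0.
\]
By \eqref{inverse}, $\|w_s(t)\|\le a_t$ for $t\le s$, and $\|w_s(t)\|\le b_{d-t}$ for $t>s$. Thus
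\begin{equation}\label{middle}
1=\|w_s\|^2\le\sum_{t=1}^{s}a_t^2+\sum_{t=1}^{k-s}b_t^2,\qquad s=0,\dots,k.
\end{equation}

\emph{Step 4: the middle of the chain.}
Adding \eqref{middle} for $s=\lfloor k/2\rfloor$ and for $s=\lceil k/2\rceil$ gives
\[
2\le\sum_{t=1}^{d-1}a_{\min\{t,d-t\}}^2+\sum_{t=1}^{d-1}b_{\min\{t,d-t\}}^2.
\]
Apply \eqref{wirt} with $\ell=d$ to each sum, noting that $4\sin^2\frac{\pi}{2d}=2\rho^2$. Together with \eqref{Dbound}, this yields
\[
2\rho^2\le\sum_{j=1}^{\lfloor d/2\rfloor}\delta_j^2+\sum_{j=1}^{\lfloor d/2\rfloor}\delta_{d+1-j}^2\le\sum_{j=1}^d\delta_j^2\le2\|\Delta\|^2.\qedhere
\]
\end{proof}

Lemma~\ref{lemdist} bounds the eigenvalues of the matrix that governs the sweeps. To obtain norm bounds that do not depend on $d$ and $n$, we also estimate its Frobenius norm and use Carleman's resolvent inequality \cite[Section~XI.6]{DuSc63}, whose short proof we include.

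\begin{lemma}\label{lemB}
Let $q:=\|\Delta\|/\rho$ and $B:=T_L^{-1}T_\Delta$. The spectral radius of $B$ is at most $q$, and
\[
\|B\|_2\le2q,\qquad\|B\|^2\le5q^2.
\]
Furthermore, for $z\in\C$ with $|z|q<1$ and for $j\ge1$,
\begin{equation}\label{resolvent}
\|(I+zB)^{-1}\|_2\le\frac{\sqrt{\ee}}{(1-|z|q)^5},\qquad
\|B^j\|_2\le\ee^{11/2}\Big(1+\frac j5\Big)^5q^j.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $q>0$. If $\beta\ne0$ is an eigenvalue of $B$, then $T_{L-\Delta/\beta}=T_L(I-B/\beta)$ is singular, so $|\beta|\le q$ by Lemma~\ref{lemdist}. Since $\|T_\Delta\|_2\le\|\Delta_0\|+\|\Delta_1\|\le\sqrt2\|\Delta\|$, Lemma~\ref{lemTL} gives $\|B\|_2\le2q$.

Partition $T_L^{-1}$ into blocks $\Gamma_{s's}$ of size $dn\times kn$, where $1\le s'\le k$ and $0\le s\le k$. The blocks of $B$ are $\Gamma_{s's}\Delta_0-\Gamma_{s',s-1}\Delta_1$ with $1\le s',s\le k$. By \eqref{inverse}, the $n\times n$ subblock $(j,t)$ of $\Gamma_{s's}$ is zero unless $j=t+s'-s$, and then it is $0$ or $\pm I_n$. Hence $\|\Gamma_{s's}\Delta_l\|^2$, for $l=0,1$, is a sum of squared norms of distinct block rows of $\Delta_l$. The number of pairs $(s',s)$ for which block row $t$ occurs is the total number of terms in the formulas for $u_0(t),\dots,u_k(t)$. This number is $2t(d-t)\le d^2/2$. By \eqref{rhobounds},
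\[
\|B\|\le\frac d{\sqrt2}\big(\|\Delta_0\|+\|\Delta_1\|\big)\le d\rho q\le\frac{\pi}{\sqrt2}\,q\le\sqrt5\,q.
\]

Let $A:=zB$ and $r:=|z|q<1$, and let $\sigma_1\ge\dots\ge\sigma_\nu>0$ be the singular values of $I+A$. Since $\sigma\le\exp((\sigma^2-1)/2)$,
\[
\|(I+A)^{-1}\|_2\,|\det(I+A)|=\prod_{i<\nu}\sigma_i\le\exp\frac{\|I+A\|^2-\nu+1}2=\exp\Big(\frac{1+\|A\|^2}2+\re\tr A\Big).
\]
The eigenvalues $\beta_i$ of $A$ satisfy $|\beta_i|\le r$, and $\sum_i|\beta_i|^2\le\|A\|^2\le5r^2$ by Schur's inequality. Therefore
\[
\re\tr A-\log|\det(I+A)|=\sum_i\re\big(\beta_i-\log(1+\beta_i)\big)\le\sum_i\sum_{l\ge2}\frac{|\beta_i|^l}l\le5\sum_{l\ge2}\frac{r^l}l.
\]
As $\|A\|^2/2\le5r$, we get $\log\|(I+A)^{-1}\|_2\le\frac12-5\log(1-r)$, which is the first bound in \eqref{resolvent}. Cauchy's estimate on the circle $|z|=r/q$ now gives $\|B^j\|_2\le\sqrt{\ee}\,(1-r)^{-5}(q/r)^j$. The choice $r=j/(j+5)$ gives the second bound.
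\end{proof}

For $0\le q<1$ define the increasing functions
\begin{equation}\label{kappa}
\kappa(q):=\begin{cases}(1-2q)^{-1},&q\le2/5,\\ \sqrt{\ee}\,(1-q)^{-5},&q>2/5,\end{cases}
\qquad\eta(q):=\frac{3q\,\kappa(q)}{1-q}.
\end{equation}
Since $T_K=T_L(I+B)$, Lemmas~\ref{lemTL} and~\ref{lemB} show that
\begin{equation}\label{TKinv}
\|T_K^{-1}\|_2\le\sqrt2\,\kappa(q)/\rho\qquad\text{if }q=\|\Delta\|/\rho<1.
\end{equation}
The third lemma describes the transformation that the sweeps approximate.

\begin{lemma}\label{lemexact}
Let $T_K$ be nonsingular and $\|\Delta_1\|_2<1$. Let $X_*$ be the unique solution of $G(X)=0$. Then $R_*:=R(X_*)$ and $S_*:=S(X_*)$ are nonsingular, and $R_*KS_*^{-1}=L$. The hypotheses hold if $q=\|\Delta\|/\rho<1$, and in that case $\|S_*^{-1}-I\|\le\eta(q)$.
\end{lemma}

\begin{proof}
The matrix $J$ in \eqref{factor} is nonsingular. Put $v_1:=J^{-1}e_1$, so that $S_*v_1=e_1$. The equations
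\begin{equation}\label{vsystem}
K_0v_s=K_1v_{s+1},\qquad s=1,\dots,d,\qquad v_{d+1}:=0,
\end{equation}
form a linear system for $v_2,\dots,v_d$ with the matrix $T_K$, so they have a unique solution. Multiply them by $R_*$ and use $R_*K=LS_*$. We see that the matrices $S_*v_s$ satisfy \eqref{vsystem} with $L$ in place of $K$ and with first term $e_1$. So do $e_1,\dots,e_d$. Since $T_L$ is nonsingular, $S_*v_s=e_s$ for all $s$. Hence $S_*^{-1}=[v_1\ \dots\ v_d]$, and the first claim follows from \eqref{basic} and \eqref{factor}.

Now let $q<1$ and $\delta:=\|\Delta\|\le q$. The hypotheses hold by Lemma~\ref{lemdist} and because $\delta<1$. Put $a:=\|\Delta_1e_1\|$, $b:=(\delta^2-a^2)^{1/2}$, and $x_s:=v_s-e_s$, where $e_{d+1}:=0$. We have $x_1=-J^{-1}L_1^T\Delta_1e_1$, so $\|x_1\|\le a/(1-\delta)$. Also,
\[
K_0x_s-K_1x_{s+1}=\Delta_1e_{s+1}-\Delta_0e_s,\qquad s=1,\dots,d.
\]
After $K_0x_1$ is moved to the right, this is a system for $x_2,\dots,x_d$ with the matrix $T_K$. By the Cauchy--Schwarz inequality, the norm of its right-hand side is at most
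\[
\frac{1+\delta}{1-\delta}\,a+\sqrt2\,b\le\frac{\delta}{1-\delta}\sqrt{(1+\delta)^2+2(1-\delta)^2}\le\frac{2\delta}{1-\delta}.
\]
By \eqref{TKinv}, $\|S_*^{-1}-I\|^2=\sum_s\|x_s\|^2\le(1+8\kappa(q)^2)\,q^2/(1-q)^2\le\eta(q)^2$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thmain}
Let $P(\lambda)$ be an $m\times n$ matrix polynomial of grade $d\ge2$, and let $\Delta$ be formed by the last $d-1$ block rows of a perturbation $\cE_1$ of $\cC^1_P$. Assume that $q:=\|\Delta\|/\rho_d<1$, which is the case if $\|\cE_1\|<\rho_d$. Then every iteration of Algorithm~\ref{alg} terminates, and
\begin{equation}\label{quadratic}
\|\cE_i^u\|\le\rho_d\,q^{2^{i-1}},\qquad i\ge2.
\end{equation}
The first iteration takes at most $\frac{c}{1-q}\log\frac2{1-q}$ sweeps, where $c$ is an absolute constant. Every later iteration takes at most two sweeps.
\end{theorem}

\begin{proof}
Consider the first iteration, and write $\kappa=\kappa(q)$, $\eta=\eta(q)$. Let $X_j$ be the matrix obtained after $j$ sweeps, and put $G_j:=G(X_j)$, $S_j:=S(X_j)$. From $X_0=L_1^T$ we get $G_0=\Delta_0-L_0L_1^T\Delta_1$, so $\|G_0\|\le\sqrt2\rho q$. Next,
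\[
G_{j+1}=G_j-\cT_K(\cT_L^{-1}(G_j))=-\cT_\Delta(\cT_L^{-1}(G_j)).
\]
By \eqref{rowform}, and since $G(X_*)=0$,
\begin{equation}\label{sweeps}
\row(G_j)=\row(G_0)(-B)^j,\qquad\row(X_j-X_*)=\row(G_j)\,T_K^{-1}.
\end{equation}
With \eqref{TKinv} this gives
\begin{equation}\label{errors}
\|G_j\|\le\sqrt2\rho q\,\|B^j\|_2,\qquad\|X_j-X_*\|\le2q\kappa\,\|B^j\|_2.
\end{equation}
If $q=0$, then $G_j=0$ and $S_j=I$, so the test is passed at once. Let $q>0$, and suppose that for some $\gamma\ge8$
\begin{equation}\label{enough}
\|B^j\|_2\le\frac{q}{\gamma\kappa(1+\eta)}.
\end{equation}
We have $S_j-S_*=(X_j-X_*)K_1$, $\|K_1\|_2\le2$, and, by Lemma~\ref{lemexact}, $\|S_*^{-1}\|_2\le1+\eta$. Hence $\|S_*^{-1}\|_2\|S_j-S_*\|_2\le4q^2/\gamma\le1/2$. So $S_j$ is nonsingular, $\|S_j^{-1}\|_2\le2(1+\eta)$, and
\begin{equation}\label{passed}
\|G_jS_j^{-1}\|\le3\rho q^2/\gamma.
\end{equation}

For $\gamma=120$, the bound \eqref{passed} implies \eqref{test}. Put $h:=1-q$. Then $\kappa(1+\eta)=O(h^{-11})$, $q^{j-1}\le\ee^{1-hj}$, and $1+j/5\le(2/h)\ee^{hj/10}$. By \eqref{resolvent},
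\[
120\,\kappa(1+\eta)\,\|B^j\|_2/q\le c'h^{-16}\ee^{-hj/2}
\]
with an absolute constant $c'$. Thus \eqref{enough} holds once $j\ge(2/h)\log(c'h^{-16})$. This proves the claim about the first iteration.

If $q\le1/40$, then the minimum in \eqref{test} equals $\rho q^2$, so $\gamma=8$ suffices. In this case $\kappa\le20/19$ and $\eta<0.09$, whence $8\kappa(1+\eta)<10$. Since $\|B^2\|_2\le4q^2\le q/10$, condition \eqref{enough} holds for $j=2$.

Let $q_i$ be the value of $\|\Delta\|/\rho$ at the start of iteration $i$. As observed before Algorithm~\ref{alg}, after that iteration $\|\cE_{i+1}^u\|=\rho q_{i+1}=\|GS^{-1}\|$. So \eqref{test} gives $q_{i+1}\le\min\{q_i^2,1/40\}$. Hence the previous paragraph applies to every iteration after the first, and \eqref{quadratic} follows by induction.
\end{proof}

\begin{remark}
Estimate \eqref{quadratic} implies the bound $\|\cE_i^u\|\le\alpha^{2^{i-1}-1}\|\cE_1^u\|^{2^{i-1}}$ from the proof of \cite[Theorem~3.1]{Dmyt20}, with $\alpha=1/\rho_d\le d/2$. We prove it for Algorithm~\ref{alg}, not for the least-squares iteration of \cite{Dmyt20}, whose behaviour depends on the scaling of $P(\lambda)$. For instance, \cite[Table~1]{Dmyt20} reports a quadratic polynomial and a perturbation of norm $0.82$ for which that iteration does not converge. Since $\rho_2=1$, Theorem~\ref{thmain} covers every such input.
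\end{remark}

\subsection{Size of the recovered perturbation}\label{secE}

We identify the limit of the algorithm, so the contributions of the separate iterations do not have to be summed. From now on, $M$, $K$, $\Delta$, $J$, $X_*$, and the functions $R$, $S$, $G$, $W$ refer to the input pencil $\cC^1_P+\cE_1$.

\begin{lemma}\label{lemlimit}
Let $T_K$ be nonsingular and $\|\Delta_1\|_2<1$. If every iteration of Algorithm~\ref{alg} terminates and $\cE_i^u\to0$, then $U_i\to W(X_*)$ and $V_i\to S_*^{-1}$.
\end{lemma}

\begin{proof}
If $\cE_1^u=0$, then $X_*=L_1^T$ and both limits are identity matrices. Otherwise, let $X^{(i)}$ be the matrix accepted in iteration $i$, with $X^{(i)}:=L_1^T$ if the algorithm has already stopped. Matrices of the form $[e_1\ \ X]$ are block upper triangular and closed under multiplication, so we can define $Y_i$ by
\[
[e_1\ \ Y_i]=[e_1\ \ X^{(i)}]\cdots[e_1\ \ X^{(1)}].
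\]
After the first iteration, the coefficient of $\lambda$ in the last $k$ block rows is exactly $L_1$. So the factor $J$ in \eqref{factor} appears only in the first iteration. It follows that
\[
V_{i+1}=S(Y_i)^{-1},\qquad U_{i+1}=\begin{bmatrix}I_m&-H_iR(Y_i)\\0&R(Y_i)\end{bmatrix}
\]
for some matrix $H_i$. The coefficient of $\lambda$ in the first block row of $\cC^1_P+\cE_{i+1}$ is $M_1V_{i+1}-H_iL_1$, and its product with $L_1^T$ is zero. Hence $H_i=M_1V_{i+1}L_1^T$, that is, $U_{i+1}=W(Y_i)$.

By \eqref{basic}, $\|G(Y_i)S(Y_i)^{-1}\|=\|\cE_{i+1}^u\|$. Since $\cT_K(Y_i-X_*)=G(Y_i)$ and $\|K_1\|_2\le2$,
\[
\|Y_i-X_*\|\le\|T_K^{-1}\|_2\,\|\cE_{i+1}^u\|\,\big(\|S_*\|_2+2\|Y_i-X_*\|\big).
\]
Thus $Y_i\to X_*$. The claim follows because $S_*$ is nonsingular.
\end{proof}

\begin{theorem}\label{thE}
Under the assumptions of Theorem~\ref{thmain}, let $\varepsilon:=\|\cE_1\|$ and let $\eta$ be as in \eqref{kappa}. Then $\cC^1_P+\cE_i\to\cC^1_{P+E}$, where $P+E=MS_*^{-1}\Lambda$ and
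\begin{equation}\label{Ebound}
\|E\|\le\sqrt2\,\big(\varepsilon+\eta(q)(\|P\|+\varepsilon)\big).
\end{equation}
\end{theorem}

\begin{proof}
By Theorem~\ref{thmain} and Lemma~\ref{lemlimit}, the pencils converge to $W(X_*)(\cC^1_P+\cE_1)S_*^{-1}$. This limit has no unstructured part, so it is a companion form $\cC^1_{P+E}$. Its first block row is $MS_*^{-1}-M_1S_*^{-1}L_1^TL$. Multiplying by $\Lambda$ and using $L\Lambda=0$, we get $P+E=MS_*^{-1}\Lambda$.

Let $M_P$ be the first block row of $\cC^1_P$. Then
\[
E=\big((M-M_P)+M(S_*^{-1}-I)\big)\Lambda.
\]
For a constant matrix $N$ we have $\|N\Lambda\|=\|N\|$, so for a pencil $N$ we have $\|N\Lambda\|\le\sqrt2\|N\|$. It remains to use $\|M-M_P\|\le\varepsilon$, $\|M\|\le\|P\|+\varepsilon$, and Lemma~\ref{lemexact}.
\end{proof}

Theorem~\ref{thE} contains Theorem~\ref{thknown}. Indeed, if $\varepsilon<\pi/(12d^{3/2})$, then $q\le d\varepsilon/2<0.0926$ and $\eta(q)\le4.06\,q\le2.03\,d\varepsilon<0.38$. So \eqref{Ebound} gives $\|E\|\le(2+3d\|P\|)\,\varepsilon$. More generally, on every ball $\varepsilon\le q_0\rho_d$ with $q_0<1$ we get $\|E\|\le c(q_0)(1+d\|P\|)\,\varepsilon$, where $c(q_0)$ depends only on $q_0$.

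\subsection{Size of the transformation matrices}\label{secUV}

The same quantities control the distance from the limiting transformations to the identity matrices.

\begin{theorem}\label{thUV}
Under the assumptions of Theorem~\ref{thmain}, the limits $U=\lim U_i$ and $V=\lim V_i$ exist, are nonsingular, and satisfy $U(\cC^1_P+\cE_1)V=\cC^1_{P+E}$. With $\varepsilon=\|\cE_1\|$ and $\eta=\eta(q)$,
\[
\|V-I\|\le\eta,\qquad\|U-I\|\le\eta+(1+\eta)\big(\varepsilon+\eta(\|A_d\|+\varepsilon)\big).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lemlimit}, $V=S_*^{-1}$ and $U=W(X_*)$. Everything except the bound on $U$ follows from Lemma~\ref{lemexact} and Theorem~\ref{thE}. The only blocks of $U-I$ that can be nonzero are $R_*-I$ and $-M_1VL_1^TR_*$. By \eqref{errors} with $j=0$,
\[
\|R_*-I\|=\|L_1(X_*-L_1^T)\|\le2q\kappa(q)\le\eta,
\]
so $\|R_*\|_2\le1+\eta$. Finally, $\|M_1VL_1^T\|\le\|M_1L_1^T\|+\eta\|M_1\|\le\varepsilon+\eta(\|A_d\|+\varepsilon)$.
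\end{proof}

\subsection{Perturbations bounded in the spectral norm}\label{secspec}

A perturbation of high rank may be small in the spectral norm and still lie far outside the ball of Theorem~\ref{thmain}. The next theorem covers such inputs. It gives no bound on the number of sweeps in the first iteration.

\begin{theorem}\label{thspec}
Let $P(\lambda)$ be an $m\times n$ matrix polynomial of grade $d\ge2$. Suppose that the last $d-1$ block rows $\lambda\Delta_1-\Delta_0$ of $\cE_1$ satisfy $\|\Delta_0\|_2\le\sin\theta_0$ and $\|\Delta_1\|_2\le\sin\theta_1$, where $\theta_0,\theta_1\ge0$ and
\begin{equation}\label{angles}
\theta_0+\theta_1<\frac{\pi}{2(d-1)}.
\end{equation}
Then every iteration of Algorithm~\ref{alg} terminates, and $\|\cE_i^u\|\le\rho_d\,40^{-2^{i-2}}$ for $i\ge2$. The matrices $U_i$ and $V_i$ converge to nonsingular matrices that solve \eqref{goal} for $\cE=\cE_1$ and some $E(\lambda)$.
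\end{theorem}

\begin{proof}
Suppose that $T_K$ is singular, and take $u_0,\dots,u_k$ as in \eqref{chain}. Both $K_0$ and $K_1$ have full row rank, so all the $u_s$ are nonzero. For nonzero rows let $\angle(x,y):=\arccos\big(\re(xy^*)/(\|x\|\|y\|)\big)$. This angle satisfies the triangle inequality. For $l=0,1$ and $u\ne0$ we have $\|u\Delta_l\|\le\sin\theta_l\,\|uL_l\|$, and hence $\angle(uL_l,uK_l)\le\theta_l$. By \eqref{chain},
\[
\angle(u_sL_0,u_{s-1}L_1)\le\theta_0+\theta_1,\qquad s=1,\dots,k.
\]
Extend $u_s(t)$ by zero to all $t\in\mathbb Z$, and put $\widetilde u_s(t):=u_s(t+s)$. The last inequality says that $\angle(\widetilde u_s,\widetilde u_{s-1})\le\theta_0+\theta_1$. But $\widetilde u_0$ is supported in $[1,k]$ and $\widetilde u_k$ in $[1-k,0]$, so they are orthogonal. Hence $\pi/2\le k(\theta_0+\theta_1)$, contrary to \eqref{angles}.

The same argument applies to $L+z\Delta$ for every $|z|\le1$. Therefore the spectral radius of $B=T_L^{-1}T_\Delta$ is less than $1$. The identities \eqref{sweeps} need only the nonsingularity of $T_K$. They give $G_j\to0$ and $S_j\to S_*$, and $S_*$ is nonsingular by Lemma~\ref{lemexact}. So the test \eqref{test} is eventually passed (at once, if $\Delta=0$), and $\|\cE_2^u\|\le\rho/40$. Now apply Theorem~\ref{thmain} to $\cE_2$, and Lemma~\ref{lemlimit} to $\cE_1$.
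\end{proof}

\section{Extremal examples}

Both examples rest on the following observation. If $T_K$ is singular, let $x_1,\dots,x_k\in\C^{dn}$ be the parts of a nonzero right null vector of $T_K$. Then $x(\lambda):=\sum_{s=1}^k\lambda^{k-s}x_s$ is nonzero, has degree at most $d-2$, and satisfies $Kx=0$. On the other hand, every nonzero polynomial right null vector of $\cC^1_{P+E}$ is a null vector of $L$, so it has degree at least $d-1$. Strict equivalence preserves the degrees of null vectors. Therefore, if also $Mx=0$, then \eqref{goal} has no solution, however large $E(\lambda)$, $U$, and $V$ are allowed to be.

\begin{example}\label{exF}
We show that the radius $\rho_d$ in Theorem~\ref{thmain} cannot be increased, for any $m,n\ge1$ and $d\ge2$. Write $L=\widehat L\otimes I_n$, where $\widehat L=\lambda\widehat L_1-\widehat L_0$ has size $k\times d$. Let $y\in\mathbb R^{1\times k}$ be the unit row with entries $y_t=\sqrt{2/d}\,\sin(\pi t/d)$, and put $h:=y\widehat L_0-y\widehat L_1$. The equality case of \eqref{wirt} gives $\|h\|^2=2\rho^2$. Define
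\[
\widehat\Delta_0:=-\tfrac12y^Th,\qquad\widehat\Delta_1:=\tfrac12y^Th,\qquad
\widehat\Delta:=\lambda\widehat\Delta_1-\widehat\Delta_0,\qquad\widehat K:=\widehat L+\widehat\Delta.
\]
Then $\|\widehat\Delta\|=\rho$ and $y\widehat K_0=y\widehat K_1=g$, where $g:=\frac12y(\widehat L_0+\widehat L_1)\ne0$. So $[y\ \dots\ y]\,T_{\widehat K}=0$, and $\widehat K$ has a nonzero null vector $x(\lambda)$ of degree at most $d-2$. Since $0=y\widehat Kx=(\lambda-1)gx$, we also have $gx=0$.

Take a unit vector $w\in\C^n$, any $b\in\C^m$, and any $P(\lambda)$ of grade $d$ with
\[
P(\lambda)w=(g_1\lambda^{d-1}+\dots+g_{d-1}\lambda+g_d)\,b.
\]
Let $\cE$ have a zero first block row and $\Delta=\widehat\Delta\otimes ww^*$. Then $\|\cE\|=\rho_d$, and
\[
K(x\otimes w)=(\widehat Kx)\otimes w=0,\qquad M(x\otimes w)=(gx)\,b=0.
\]
Hence \eqref{goal} has no solution.

Here $P(\lambda)$ can have any prescribed norm, and all the data can be real. If $n\ge2$, then $P(\lambda)$ can have degree exactly $d$. If $n=1$ and degree exactly $d$ is required, add a small leading coefficient to $P(\lambda)$ and cancel it in $\cE$. This leaves $\Delta$ unchanged, and $\|\cE\|$ is arbitrarily close to $\rho_d$.
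\end{example}

\begin{example}\label{exS}
We show that for $n\ge2$, Theorem~\ref{thspec} fails for every pair $\theta_0,\theta_1\ge0$ with $\theta_0+\theta_1=\vartheta:=\pi/(2k)$. First let $n=2$, and let $f_1,f_2$ be the rows of $I_2$. For $s=0,\dots,k$, define $u_s\in\C^{1\times2k}$ by
\[
u_s(s+1)=\cos(s\vartheta)f_1\quad(s<k),\qquad u_s(s)=\sin(s\vartheta)f_2\quad(s>0),
\]
with all the other blocks equal to zero. These rows are orthonormal. For $s=1,\dots,k$ put
\[
z_s(\psi):=\cos\psi\,f_1e_{s+1}^T+\sin\psi\,f_2e_s^T,\qquad\zeta_s:=z_s(s\vartheta-\theta_0).
\]
The unit circles $z_s(\cdot)$ lie in mutually orthogonal planes, and
\[
u_sL_0=z_s(s\vartheta),\qquad u_{s-1}L_1=z_s((s-1)\vartheta).
\]
So $\zeta_s$ makes the angles $\theta_0$ and $\theta_1$ with these two rows. With $c_l:=\cos\theta_l$, the matrices
\[
\Delta_0:=\sum_{s=1}^ku_s^*(c_0\zeta_s-u_sL_0),\qquad
\Delta_1:=\sum_{s=1}^ku_{s-1}^*(c_1\zeta_s-u_{s-1}L_1)
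\]
therefore have the spectral norms $\sin\theta_0$ and $\sin\theta_1$. Moreover, $u_sK_0=c_0\zeta_s$ and $u_{s-1}K_1=c_1\zeta_s$. Thus the rows $c_0^{k-s}c_1^su_s$ satisfy \eqref{chain}. They are not all zero, because $c_0$ and $c_1$ cannot both vanish. Hence $T_K$ is singular, and \eqref{goal} has no solution for $P=0$ and $M=0$. For $n>2$, pad every $2\times2$ block of $\Delta$ with zeros, take any $P(\lambda)$ whose first two columns vanish, and leave the first block row unperturbed.

For $\theta_0=\theta_1$, this example has $(\|\Delta_0\|_2^2+\|\Delta_1\|_2^2)^{1/2}=\sqrt2\sin\frac{\pi}{4(d-1)}$. This is less than $\rho_d$ for $d\ge3$, and it is asymptotic to $\rho_d/2$. So for $n\ge2$ and $d\ge3$, Lemma~\ref{lemdist} cannot be proved by an argument that uses only the spectral norms of $\Delta_0$ and $\Delta_1$, such as a comparison of $\|\Delta_0\|_2+\|\Delta_1\|_2$ with the smallest singular value of $T_L$.
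\end{example}

\section{Open questions}

The radius $\rho_d$ is optimal over all polynomials of a given size and grade. For an individual polynomial, \eqref{goal} may be solvable on a larger ball, which we have not determined. We also do not know the best exponent of $1-q$ in \eqref{kappa}, and a rounding error analysis of Algorithm~\ref{alg} remains to be done. Finally, it would be interesting to find exact radii for the block Kronecker linearizations of \cite{DLPV18} that have two singular blocks. There a perturbation of the zero block couples the two blocks through a quadratic matrix equation, so Lemma~\ref{lemdist} alone is not enough.

{\small
\begin{thebibliography}{99}

\bibitem{Bole90}
D.~Boley.
\newblock Estimating the sensitivity of the algebraic structure of pencils with simple eigenvalue estimates.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 11:632--643, 1990.

\bibitem{Dmyt20}
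A.~Dmytryshyn.
\newblock Recovering a perturbation of a matrix polynomial from a perturbation of its linearization.
\newblock arXiv:2008.01794, August 2020. Our numbered references are to this version; a revised version appeared in {\em BIT Numer. Math.}, 62, 2022.

\bibitem{Dmyt23}
A.~Dmytryshyn.
\newblock Versal deformations: A tool of linear algebra.
\newblock arXiv:2312.14910.

\bibitem{DLPV18}
F.~M. Dopico, P.~W. Lawrence, J.~P\'erez, and P.~Van~Dooren.
\newblock Block Kronecker linearizations of matrix polynomials and their backward errors.
\newblock {\em Numer. Math.}, 140:373--426, 2018.

\bibitem{DuSc63}
N.~Dunford and J.~T. Schwartz.
\newblock {\em Linear Operators, Part II}.
\newblock Interscience, New York, 1963.

\bibitem{EdEK97}
A.~Edelman, E.~Elmroth, and B.~K{\aa}gstr\"om.
\newblock A geometric approach to perturbation theory of matrices and matrix pencils. Part I: Versal deformations.
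\newblock {\em SIAM J. Matrix Anal. Appl.}, 18:653--692, 1997.

\bibitem{FaTT55}
K.~Fan, O.~Taussky, and J.~Todd.
\newblock Discrete analogs of inequalities of Wirtinger.
\newblock {\em Monatsh. Math.}, 59:73--90, 1955.

\bibitem{HaHa92}
U.~Haagerup and P.~de~la~Harpe.
\newblock The numerical radius of a nilpotent operator on a Hilbert space.
\newblock {\em Proc. Amer. Math. Soc.}, 115:371--379, 1992.

\bibitem{HoJo13}
R.~A. Horn and C.~R. Johnson.
\newblock {\em Matrix Analysis}.
\newblock Cambridge University Press, 2nd edition, 2013.

\bibitem{VaDe83}
P.~Van~Dooren and P.~Dewilde.
\newblock The eigenstructure of an arbitrary polynomial matrix: Computational aspects.
\newblock {\em Linear Algebra Appl.}, 50:545--579, 1983.

\bibitem{VaDo18}
P.~Van~Dooren and F.~M. Dopico.
\newblock Robustness and perturbations of minimal bases.
\newblock {\em Linear Algebra Appl.}, 542:246--281, 2018.

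\end{thebibliography}
}
\end{document}
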